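# Learning-to-Rank with Thresholded Preference: Exact Minimax Rates for the Plackett-Luce Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast a linear Plackett-Luce (PL) ranking model can be learned from clicks or star ratings. Each of $n$ users compares the Gumbel utilities of $N$ items with private thresholds, which may depend arbitrarily on the items shown. We determine the minimax rates up to constant factors. From clicks, the ranking is learned at the rate $n^{-D/(2D+N-1)}$, where $D=\binom{N}{\lfloor N/2\rfloor}-1$, for every $N\ge4$. For $N\ge5$, the utility scores are learned at a strictly slower rate, which we also determine. Once $N$ exceeds an absolute constant, additional rating levels improve neither rate. We further find the exact ranking rate when large top partitions are dropped, as in generalized rank-breaking. All the rates are attained in time linear in $n$.

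## 1 Introduction

Ranking systems are trained mostly on coarse feedback. A user sees a page of items and clicks some of them, or gives each a few stars. The result is a *partitioned preference*: ordered groups of items, with no order inside a group. A basic question in *learning-to-rank* (LTR) is how much such data reveal, and how much is gained by treating the list as a whole.

Ma et al. (2021) made listwise learning from these data practical. They used the Gumbel representation of the PL model to write the likelihood of a partitioned preference through one-dimensional integrals. That likelihood is correct when the group sizes are chosen independently of the random utilities. Clicks and stars are more naturally described by *thresholds*: an item is clicked when its utility passes the user's bar. The bar is unobserved, differs among users, and may shift with the page. The group sizes then depend on the utilities, and the likelihood is misspecified.

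Thresholds of this kind are called fixed effects in econometrics. With Gumbel noise, lists of fixed length, and unrestricted thresholds, the best rate we know of in the literature is the $n^{-1/3}$ of Manski's pairwise estimator. It is not clear whether whole lists can do better.

In this paper, we find the exact rates. The key observation is that the probability of seeing no click on a set of items depends on that set only through its total PL weight. When many sets have nearly equal weights, a high-order divided difference across them almost cancels the unknown threshold. Conversely, when the weights are well separated, a change of thresholds hides a small change of the model completely. The rate is therefore set by how many subset sums can coincide, which is the Littlewood-Offord problem.

Our results for clicks are as follows.

1. The ranking rate is $n^{-5/13}$ with four items, $n^{-9/22}$ with five, and $n^{-251/511}$ with ten. The exponent approaches $1/2$ exponentially fast in $N$ and never reaches it.
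2. Estimating the utility scores is polynomially harder than estimating the ranking they induce.
3. Dropping lists with more than $m$ clicks costs a power of $n$ whenever $2\le m<\lfloor N/2\rfloor$.

We also show that, for long enough lists, any fixed number of rating levels gives the same two rates as clicks.

## 2 Related Work

### 2.1 Learning-to-Rank and Rank Aggregation

The PL model (Luce, 1959; Plackett, 1975) underlies many listwise losses (Cao et al., 2007; Xia et al., 2008). For ordinary PL rankings, Hajek et al. (2014) show that breaking lists into pairs is minimax optimal up to a logarithmic factor. Khetan and Oh (2018) introduce generalized rank-breaking, which saves computation by dropping large partitions. Ma et al. (2021) remove the computational reason for dropping them, and Ma et al. (2022) extend that approach to general partial rankings. These works do not model how the utilities influence the partition sizes. Without that influence, the parametric rate $n^{-1/2}$ is available.

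### 2.2 Discrete Choice with Fixed Effects

Our click model is the complementary log-log panel model with fixed effects. With logistic noise, conditioning on the number of clicks removes the threshold (Rasch, 1960). For two items, Chamberlain (2010) shows that the information bound is zero for all other noise laws. Davezies et al. (2023) obtain root-$n$ estimators for longer lists under generalized logistic noise, a family that excludes the Gumbel law.

The maximum score estimator (Manski, 1987) allows general noise and has cube-root asymptotics (Kim and Pollard, 1990). Zhu (2022) studies identification with bounded features. Smoothed versions converge faster (Charlier et al., 1995), but require smoothness in the features, which unrestricted thresholds do not provide.

The closest methods to ours are functional differencing (Bonhomme, 2012), its approximate version (Dhaene and Weidner, 2023), and higher-order orthogonalization (Bonhomme et al., 2024). The first needs an exact moment condition, which is unavailable here. The other two reduce the bias as the list grows, and do not give a rate for fixed $N$.

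**Borrowed tools.** Keeping only observations whose features nearly match follows Honoré and Kyriazidou (2000). Our lower bounds use Le Cam's method with a quantitative form of Chamberlain's moment-matching argument. The counting rests on Erdős (1945) and the LYM inequality (Lubell, 1966). Antichains under dimension constraints were studied by Ahlswede et al. (2003). Lemma 4 is a real-variable form of the known formula for the log canonical threshold of a hyperplane arrangement (Mustaţă, 2006), and we include a short proof.

## 3 Approach

### 3.1 Problem Formulation: Learning PL Model from Thresholded Preference

Write $[N]=\{1,\dots,N\}$, and $v(S)=\sum_{i\in S}v_i$ for $v\in\mathbb R^N$. A user sees items with features $x=(x_1,\dots,x_N)$, each in the unit ball of $\mathbb R^d$, where $d\ge2$. The law of $x$ is any fixed law whose density lies between two positive constants on this product of balls. The parameter $\theta$ belongs to $\Theta=\{1\le|\theta|\le R\}$, where $R>1$.

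**Definition 1 (Plackett-Luce Utilities).** Item $i$ has weight $\lambda_i=e^{\theta\cdot x_i}$ and utility $u_i=\theta\cdot x_i+\epsilon_i$, where the $\epsilon_i$ are independent standard Gumbel variables.

Sorting these utilities gives a PL ranking with weights $\lambda$ (Yellott, 1977).

**Definition 2 (Thresholded Preference).** The user has thresholds $\alpha_1\ge\dots\ge\alpha_{M-1}$ in a fixed compact interval of positive length. Their conditional law $\pi(\cdot\mid x)$ is arbitrary and unknown, and $\epsilon$ is independent of $(x,\alpha)$. Item $i$ receives the level $y_i=1+\#\{l:u_i\le\alpha_l\}$. The observed partitions are $S_l=\{i:y_i=l\}$.

For $M=2$, the set $S_1$ consists of the clicked items. Given $n$ independent copies of $(x,y)$, define

$$
\mathcal R^{\rm rank}_n=\inf_{\hat\theta}\sup_{\theta,\pi}\mathbb E\Big|\frac{\hat\theta}{|\hat\theta|}-\frac{\theta}{|\theta|}\Big|,
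\qquad
\mathcal R^{\rm score}_n=\inf_{\hat\theta}\sup_{\theta,\pi}\mathbb E|\hat\theta-\theta|.
$$

The first loss is comparable to the probability that $\hat\theta$ and $\theta$ order a fresh pair of items differently.

Throughout, $c$, $C$, and the constants in $O(\cdot)$ and $\asymp$ may depend on $N,M,d,R$, the threshold interval, and the density bounds. They never depend on $n$, $\theta$, or $\pi$.

**Lemma 1.** *Let $P=(P_1,\dots,P_M)$ be an ordered partition of $[N]$, with empty parts allowed, and put $t_l=e^{-\alpha_l}$. Then*

$$
\mathbb P\big(y_i>l\text{ for all }l<M,\ i\in P_l\mid x\big)=\mathbb E\Big[\exp\Big(-\sum_{l<M}t_l\,\lambda(P_l)\Big)\,\Big|\,x\Big].\tag{1}
$$

*The law of $y$ given $x$ is a fixed linear function of these probabilities.*

A standard argument then shows that the usual smooth losses are biased.

**Proposition 1.** *Let $M=2$, and let $\ell(\vartheta;x,y)$ be a bounded loss with a bounded continuous gradient in $\vartheta$. Suppose that $\nabla\ell(\theta;x,y)$ depends on $y$ for a set of $x$ of positive probability. Then for some $\pi$, the true $\theta$ is not a stationary point of the expected loss.*

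This applies to the partition likelihood of Ma et al. (2021) and to the pairwise logistic loss.

### 3.2 Exact Rates for the Ranking and the Scores

Let $B(N)=\binom N{\lfloor N/2\rfloor}$. For $N\ge5$, let $B'(N)$ be the sum of the four largest binomial coefficients of order $N-2$. Pascal's rule gives

$$
B'(N)=\tfrac{N}{N+2}B(N)\quad(N\text{ even}),\qquad B'(N)=\tfrac{N-1}{N}B(N)\quad(N\text{ odd}).
$$

In both cases $B'(N)\ge\frac N{N+2}B(N)$. Put $D=B(N)-1$ and $D'=B'(N)-1$.

**Theorem 1.** *There is an absolute constant $N_0$ such that the following holds whenever $M=2$ or $N\ge N_0$.*

*(a) If $N\ge4$, then $\mathcal R_n^{\rm rank}\asymp n^{-D/(2D+N-1)}$.*

*(b) If $N\ge5$, then $\mathcal R_n^{\rm score}\asymp n^{-D'/(2D'+N-1)}$.*

*The upper bounds hold for every $M$ without the condition $N\ge N_0$. They are attained in $O(n)$ operations by estimators that use only $(x,S_1)$.*

We now describe the estimators and the reason they are optimal. To cover Section 3.3 as well, we carry an integer $2\le m\le N$ and set

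$$
m'=\min\{m,\lfloor N/2\rfloor\},\qquad D_m=\tbinom N{m'}-1 .
$$

For Theorem 1, take $m=N$.

**Cancel the threshold by a divided difference.** Let $Z_S=\mathbf 1\{S\cap S_1=\emptyset\}$. By Eq. (1),

$$
\mathbb E[Z_S\mid x]=L_x(\lambda(S)),\qquad L_x(s)=\mathbb E[e^{-t_1s}\mid x].\tag{2}
$$

The function $L_x$ is unknown. However, on bounded subsets of $[0,\infty)$, each of its derivatives is uniformly bounded and $-L_x'\ge c$.

We use one of two templates:

- *Ranking:* $a=(1,\dots,1)$ and $k=N-m'$.
- *Score:* $a=(2,1,\dots,1)$ and $k=\lceil (N+1)/2\rceil$.

Let $\mathcal S=\{S:a(S)=k\}$ and $K=|\mathcal S|-1$. For the ranking template, $K=D_m$. For the score template, $|\mathcal S|=\sum_{j=0}^3\binom{N-2}{k-j}$, so $K=D'$.

A rough pilot estimate supplies a unit vector $e$. Write $\theta=r(e+\beta)$ with $\beta\perp e$, and write the current estimate as $\hat r(e+\hat\beta)$ in the same way. Let $\xi_i$ be the projection of $x_i$ onto $e^\perp$. For a bandwidth $\eta>0$, define

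$$
\mu_i=e^{\hat r(e+\hat\beta)\cdot x_i},\qquad z_i=\frac{\mu_i/\mu_N-a_i}{\eta},
$$

$$
c_S=\prod_{S'\in\mathcal S\setminus\{S\}}\frac1{z(S)-z(S')},\qquad T=\sum_{S\in\mathcal S}c_SZ_S,\qquad \gamma_i=\sum_{S\in\mathcal S:\,i\in S}c_S .
$$

Note that $z_N=0$. The remaining quantities depend on the template:

| Template | Coordinates $\zeta$ | $\omega(z)$ |
|---|---|---|
| Ranking | $(\beta,\eta^2r)$ | $\frac12\sum_i\gamma_iz_i^2$ |
| Score | $(\beta,r)$ | $(2\log2)\,\gamma_1$ |

Finally, set $\psi=\big(\sum_i\gamma_ia_i\xi_i,\ \omega/\hat r^2\big)$ and $\Delta=\zeta-\hat\zeta$.

**Lemma 2.** *(a) There is a closed ball $\mathcal Z$ of positive radius in $\{z_N=0\}$ on which the sums $z(S)$, $S\in\mathcal S$, are distinct and $\gamma_1,\omega$ are nonzero.*

*(b) Suppose $z\in\mathcal Z$, $r,\hat r\in[\frac12,2R]$, $|\beta|,|\hat\beta|\le1$, and $\eta$ is small. Then for some $J=J(x)\in[c,C]$,*

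$$
\mathbb E[T\mid x]=-J\,\psi\cdot\Delta+O\big(\eta^K+\eta|\Delta|+|\Delta|^2\big).
$$

The estimator takes $\eta=n^{-1/(2K+N-1)}$ and makes one pass over the users with the update

$$
\hat\zeta_{j+1}=\operatorname{Proj}\Big(\hat\zeta_j-\frac{\mathbf 1\{z\in\mathcal Z\}\,T\,\psi}{\nu\,(j+1)\,\eta^{N-1}}\Big).\tag{3}
$$

Here $\nu$ is a small constant, and the projection is onto a neighborhood of the pilot. A fraction of order $\eta^{N-1}$ of the lists is used, and the bias is $O(\eta^K)$. The bandwidth balances these two effects.

**Why no other lists help.** Imposing $j$ approximate linear relations on the weights keeps a fraction of order $\eta^j$ of the lists. What matters is the number of coincident subset sums obtained per relation. The next lemma shows that our templates maximize this number.

**Lemma 3.** *Let $\lambda^*\in\mathbb R^N$ be positive and let $|A|\le m$. Let $\mathcal L$ be the list of linear forms $\lambda\mapsto\lambda(A)-\lambda(A')$ that vanish at $\lambda^*$, where $A'\ne A$ and $|A'|\le m$. Let $W$ be a subspace of dimension $j\ge1$ spanned by some of these forms. Then $j\le N-1$ and $|\mathcal L\cap W|\le2^j$. Moreover:*

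*(a) If $N\ge4$, then $|\mathcal L\cap W|/j\le D_m/(N-1)$.*

*(b) If $N\ge5$, and either $j<N-1$ or $\lambda^*$ is not constant, then $|\mathcal L\cap W|/j\le D'/(N-1)$.*

*Both inequalities are strict when $j<N-1$.*

Nearly equal weights give the most coincidences, so they determine the ranking rate. They are less useful for learning $|\theta|$, because rescaling $\theta$ preserves equality of weights. The score rate comes from the next best pattern, in which one item is worth two of the others.

### 3.3 The Statistical Cost of Generalized Rank-Breaking

Generalized rank-breaking of order $m$ discards a top partition with more than $m$ items. For clicks, consider a learner who sees every $x$, but sees $S_1$ only when $|S_1|\le m$. Otherwise the learner is told only that the list was dropped. Let $\mathcal R^{\rm rank}_{n,m}$ be the minimax ranking risk in this experiment.

**Theorem 2.** *For $M=2$, $N\ge4$, and $2\le m\le N$,*

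$$
\mathcal R^{\rm rank}_{n,m}\asymp n^{-D_m/(2D_m+N-1)} .
$$

Equivalently, ranking error $\varepsilon$ requires a number of users of order $\varepsilon^{-2-(N-1)/D_m}$. Each increase of $m$ up to $\lfloor N/2\rfloor$ improves the exponent, and further increases do not. The lower bound applies whatever loss is used on the retained lists.

## 4 Values of the Exponents

The table evaluates the exponents in Theorem 1 for clicks. These are exact values, and we report no experiments.

| $N$ | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| Ranking | 5/13 | 9/22 | 19/43 | 69/145 | 251/511 |
| Scores | not covered | 7/18 | 14/33 | 55/117 | 209/427 |

For $N=10$ and $m=2,3,4,5$, Theorem 2 gives $44/97$, $119/247$, $209/427$, and $251/511$. As $N$ grows, both exponents in Theorem 1 equal

$$
\tfrac12-(1+o(1))\sqrt{\pi/32}\;N^{3/2}2^{-N}.
$$

## 5 Conclusion

We have determined the minimax rates for learning a linear PL model from thresholded feedback. Longer lists and larger retained partitions improve the exponent. For long lists, finer rating scales do not.

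Several limits remain. The constant $N_0$ from our proof is large, and we have not determined the rates for $M\ge3$ and $N<N_0$. The constants in the risk and the running time may grow quickly with $N$ and $d$. The lower bounds use thresholds that depend irregularly on the features, so smoother user behavior may allow faster learning.

## A Appendix

### A.1 Proofs of Lemma 1 and Proposition 1

**Proof of Lemma 1.** The event $y_i>l$ is the event $u_i\le\alpha_l$. Given $(x,\alpha)$, it has probability $e^{-t_l\lambda_i}$, and the items are independent. This gives Eq. (1). The functions $1,\mathbf 1\{y>1\},\dots,\mathbf 1\{y>M-1\}$ form a basis of the functions on $[M]$. Their products therefore form a basis of the functions on $[M]^N$. ∎

**Proof of Proposition 1.** Choose a coordinate of the gradient that depends on $y$ with positive probability, and expand it as $\sum_Sb_S(x)Z_S$. Its mean given $(x,t_1)$ is $\sum_Sb_S(x)e^{-t_1\lambda(S)}$.

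For almost every $x$, the subset sums are distinct, so these exponentials are linearly independent. The mean is thus nonconstant in $t_1$ on a set of positive probability. Let $t_1(x)$ be its smallest maximizer in one threshold law, and its smallest minimizer in another. The two expected gradients differ, so one is nonzero. ∎

### A.2 Proof of Lemma 2

**Proof of part (a).** Every form $z(S)-z(S')$ with $S,S'\in\mathcal S$ vanishes at $a$, and $\mathbb R^N=\{z_N=0\}\oplus\mathbb Ra$. Restricting to $\{z_N=0\}$ therefore creates no new linear relation among these forms. So $\gamma_1$ and $\omega$ are well-defined rational functions there. It suffices to show that neither vanishes identically.

In both templates there are disjoint sets $U\ni1$ and $U'$, each of $a$-weight $a([N])-k$. Put $S=[N]\setminus U'$ and $S'=[N]\setminus U$.

Any pair in $\mathcal S$ whose form is proportional to $z(U)-z(U')$ equals $\{U\cup V,U'\cup V\}$ for some $V\subseteq S\cap S'$. The weight condition forces $V=S\cap S'$. Hence only $c_S$ and $c_{S'}$ have a pole at a generic point of the hyperplane $z(U)=z(U')$. These poles are simple and have opposite residues.

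Since $1\in S\setminus S'$, the function $\gamma_1$ has a pole. This also settles $\omega$ for the score template.

For the ranking template, $2\omega=\sum_{S\in\mathcal S}c_S\sum_{i\in S}z_i^2$. Its residue is a nonzero multiple of $\sum_Uz_i^2-\sum_{U'}z_i^2$. Here $|U|=|U'|\ge2$, so on the hyperplane this expression is unchanged by adding a constant to $z$. It is nonzero when $z$ takes the values $1,-1$ at two elements of $U$ and is zero elsewhere. Thus $\omega$ also has a pole. ∎

**Proof of part (b).** The coefficients $c_S$ are bounded on $\mathcal Z$. Define

$$
H(\kappa,b)=\sum_{S\in\mathcal S}c_S\,L_x\Big(\sum_{i\in S}\mu_i^\kappa e^{b\cdot\xi_i}\Big).
$$

By Eq. (2), $\mathbb E[T\mid x]=H(\kappa,b)$ at $\kappa=r/\hat r$ and $b=r(\beta-\hat\beta)$.

The $c_S$ are the coefficients of a divided difference of order $K$. They annihilate every polynomial in $z(S)$ of degree below $K$. Since $\mu(S)=\mu_N(k+\eta z(S))$, the mean value theorem for divided differences gives

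$$
H(1,0)=(\eta\mu_N)^KL_x^{(K)}(s)/K!=O(\eta^K)\tag{4}
$$

for some $s$ between the nodes. Direct differentiation gives

$$
\nabla_bH(\kappa,0)=L_x'(k\mu_N^\kappa)\,\mu_N^\kappa\sum_i\gamma_ia_i\xi_i+O(\eta).\tag{5}
$$

Eq. (5) holds for every $\kappa$ in our range under the ranking template, and for $\kappa=1$ under the score template.

*Score template.* We have $\sum_i\gamma_ia_i=k\sum_Sc_S=0$. Therefore

$$
\partial_\kappa H(1,0)=L_x'(k\mu_N)\mu_N\sum_i\gamma_ia_i\log(a_i\mu_N)+O(\eta)=L_x'(k\mu_N)\mu_N\,\omega+O(\eta).
$$

Also $\kappa-1=r(r-\hat r)/\hat r^2+O(|\Delta|^2)$. A first-order expansion at $(1,0)$ proves the claim with $J=-r\mu_NL_x'(k\mu_N)$.

*Ranking template.* Hold $\mu_N$, $z$, and $L_x$ fixed, and expand

$$
L_x\Big(\mu_N^\kappa\sum_{i\in S}(1+\eta z_i)^\kappa\Big)-L_x\big(\mu_N(k+\eta z(S))\big)
$$

to second order in $\eta$. The result is a quadratic polynomial in $z(S)$ whose coefficients do not depend on $S$, plus

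$$
\tfrac12L_x'(k\mu_N^\kappa)\,\mu_N^\kappa\,\kappa(\kappa-1)\,\eta^2\sum_{i\in S}z_i^2+O(|\kappa-1|\eta^3).
$$

The remainder carries the factor $|\kappa-1|$ because the expanded function is smooth in $\kappa$ and vanishes at $\kappa=1$. Since $K\ge3$, the quadratic polynomial is annihilated. Using $\kappa(\kappa-1)=r(r-\hat r)/\hat r^2$, we obtain

$$
H(\kappa,0)-H(1,0)=r\mu_N^\kappa L_x'(k\mu_N^\kappa)\,\frac{\omega}{\hat r^2}\,\eta^2(r-\hat r)+O(\eta|\Delta|).
$$

Now expand to first order in $b$ and use Eqs. (4) and (5). The claim follows with $J=-r\mu_N^\kappa L_x'(k\mu_N^\kappa)$. ∎

### A.3 Proof of the Upper Bounds in Theorems 1 and 2

We first construct a pilot of constant accuracy from half of the users. We then show that the update (3), run on the other half, contracts toward the truth. It suffices to consider large $n$.

**The pilot.** This step is a three-item version of maximum score. Put

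$$
v_\vartheta(x)=e^{\vartheta\cdot x_1}-e^{\vartheta\cdot x_2}-e^{\vartheta\cdot x_3},\qquad Y=Z_{[N]\setminus\{1\}}-Z_{[N]\setminus\{2,3\}}.
$$

By Eq. (2), $\mathbb E[Y\mid x]=J_0(x)v_\theta(x)$ with $J_0\in[c,C]$. Hence $Q(\vartheta)=\mathbb E[Y\operatorname{sgn}v_\vartheta]$ satisfies

$$
Q(\theta)-Q(\vartheta)\asymp G(\theta,\vartheta):=\int|v_\theta|\,\mathbf 1\{v_\theta v_\vartheta<0\}\,dx .
$$

Where the signs differ, $|v_\theta|\le|v_\theta-v_\vartheta|$. So $G\le C|\theta-\vartheta|$.

Next, $G>0$ for distinct $\theta,\vartheta\in\Theta$. When $x_2=x_3$, the sign of $v_\vartheta$ is that of $\vartheta\cdot(x_1-x_2)-\log2$. Distinct parameters give distinct hyperplanes, and both meet the open ball of radius $2$. The signs therefore differ strictly at some interior point, and hence on an open set.

By Fatou's lemma, $G$ is lower semicontinuous. For any fixed $\varepsilon>0$, it thus has a positive minimum over pairs with $|\theta-\vartheta|\ge\varepsilon$. Maximize the empirical version of $Q$ over a sufficiently fine fixed grid in $\Theta$. By Hoeffding's inequality, the maximizer $\tilde\theta$ satisfies

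$$
\mathbb P(|\tilde\theta-\theta|>\varepsilon)\le Ce^{-cn}.
$$

Set $e=\tilde\theta/|\tilde\theta|$. In Eq. (3), start at $\tilde\theta$ and project onto the convex set given by $|\hat\beta|\le2\varepsilon$ and $|\hat r-|\tilde\theta||\le\varepsilon$. If the pilot succeeds, this set contains the truth, and $|\Delta|\le6\varepsilon$ at every step. The losses are bounded, so failure contributes only $O(e^{-cn})$. From now on, condition on a successful pilot.

**The drift.** Fix the current estimate, and change variables from $x$ to $(\log\mu_N,z,\xi_1,\dots,\xi_N)$. On the event $z\in\mathcal Z$, the volume element is comparable to $\eta^{N-1}$ times Lebesgue measure. In particular, $\mathbb P(z\in\mathcal Z)\le C\eta^{N-1}$.

Consider the region where $\log\mu_N\in[-0.4,-0.3]$, $z\in\mathcal Z$, and all $|\xi_i|\le\frac12$. For small $\eta$ and $\varepsilon$, we have $|\log\mu_i|\le\frac12$ and $|e\cdot x_i|\le\frac34$ there. The region thus lies in the support of $x$.

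When we integrate $(\psi\cdot\Delta)^2$ over the $\xi_i$ in this region, the cross terms vanish by symmetry. Since $|\gamma_1|,|\omega|\ge c$ on $\mathcal Z$,

$$
\mathbb E\big[\mathbf 1\{z\in\mathcal Z\}(\psi\cdot\Delta)^2\big]\ge c\,\eta^{N-1}|\Delta|^2 ,
$$

with $c$ independent of small $\varepsilon$.

Let $g=-\eta^{1-N}\mathbf 1\{z\in\mathcal Z\}T\psi$. By Lemma 2, for small enough $\varepsilon$ and $\eta$,

$$
\mathbb E[g]\cdot\Delta\ge c|\Delta|^2-C|\Delta|\big(\eta^K+\eta|\Delta|+|\Delta|^2\big)\ge\nu|\Delta|^2-C\eta^{2K},
$$

which fixes the constant $\nu>0$. Also $\mathbb E|g|^2\le C\eta^{1-N}$.

**The recursion.** Let $E_j=\mathbb E|\hat\zeta_j-\zeta|^2$. Projection does not increase the distance to $\zeta$, so

$$
E_{j+1}\le\frac{j-1}{j+1}E_j+\frac{C\eta^{2K}}{j+1}+\frac{C\eta^{1-N}}{(j+1)^2}.
$$

Multiply by $j(j+1)$ and sum over $1\le j\le\lfloor n/2\rfloor$. The final mean squared error is at most

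$$
C\big(\eta^{2K}+\eta^{1-N}/n\big)\le Cn^{-2K/(2K+N-1)}.
$$

Under the score template, this bounds the error in $\theta$. Under the ranking template, it bounds the error in $\beta$, which determines the direction of $\theta$.

For Theorem 2, the pilot and the ranking template use only $Z_S$ with $|S|\ge N-m$. These variables are zero on every dropped list, so they are observed. Each user costs $O(1)$ operations. ∎

### A.4 Proof of Lemma 3

We use two classical facts. The LYM inequality states that an antichain of subsets of a $g$-element set satisfies $\sum_A\binom g{|A|}^{-1}\le1$. Erdős's theorem states that a family with no chain of five sets has size at most the sum of the four largest binomial coefficients of order $g$.

**A product bound.** Let $V\subseteq\mathbb R^N$ be a $q$-dimensional subspace containing a positive vector. We claim that $[N]$ splits into nonempty sets $G_1,\dots,G_q$, depending only on $V$, with the following property. If $A\mapsto v(A)$ is constant on a family $\mathcal A$ for every $v\in V$, then

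$$
\sum_{A\in\mathcal A}\prod_{h=1}^q\binom{|G_h|}{|A\cap G_h|}^{-1}\le1.\tag{6}
$$

Choose a nonzero $v\ge0$ in $V$ with minimal support $G_1$. Every vector of $V$ supported in $G_1$ is a multiple of $v$. Otherwise, subtracting a suitable multiple of it from $v$ would shrink the support.

If $q=1$, then $G_1=[N]$. If $q>1$, the restriction of $V$ to the remaining coordinates has dimension $q-1$ and contains a positive vector. The traces $A\cap G_1$ form an antichain, because they have equal $v$-weight. Apply induction for each fixed trace, and then LYM to the traces. This proves Eq. (6).

Take $V=W^\perp$, which contains $\lambda^*$. Then $q=N-j\ge1$. Apply Eq. (6) to the family consisting of $A$ and the sets $A'$ whose forms lie in $W$. With $n_h=|G_h|$, there are integers $k_h$ with $\sum_hk_h\le m$ such that

$$
\frac{|\mathcal L\cap W|}{j}\le\Phi:=\frac{\prod_h\binom{n_h}{k_h}-1}{\sum_h(n_h-1)} .
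$$

The bound $2^j$ follows from $\binom{n_h}{k_h}\le2^{n_h-1}$.

**Merging factors.** Discard the factors equal to one. This does not decrease $\Phi$, and at least one factor remains. Any two remaining factors satisfy

$$
\binom{n_1}{k_1}\binom{n_2}{k_2}\le\frac23\binom{n_1+n_2}{k_1+k_2}.\tag{7}
$$

To see this, divide the two neighboring terms in Vandermonde's identity by the left side. The product of the two ratios consists of four fractions $u/(u+1)$ with $u\ge1$. It is at least $1/16$, so the sum of the ratios is at least $1/2$.

Merging two factors thus multiplies the product by at least $3/2$. It raises the denominator of $\Phi$, which is at least $2$, by one. Hence it strictly increases $\Phi$.

**Proof of part (a).** The case $q=1$ is immediate. For $q\ge2$, merge down to a single factor $\binom gk$, where $g\le N$ and $1\le k\le\min\{m,g-1\}$. Either a merge occurred or $g<N$.

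If $k=1$, the resulting ratio is $1<D_m/(N-1)$. If $k\ge2$, the ratio $(\binom gk-1)/(g-1)$ strictly increases with $g$, since $\frac{g+1}{g+1-k}>\frac g{g-1}$. At $g=N$ it is at most $D_m/(N-1)$. The inequality is therefore strict in all cases with $q\ge2$. ∎

**Proof of part (b).** First suppose $q=1$ and, say, $\lambda_1^*\ne\lambda_2^*$. The four subsets of $\{1,2\}$ have distinct weights. So $A'\mapsto A'\setminus\{1,2\}$ is injective on the sets of weight $\lambda^*(A)$. Its image takes at most four weights, and hence has no chain of five sets. Erdős's theorem gives $|\mathcal L|\le D'$.

Now let $q\ge2$. For $N=5,6,7$, listing the partitions of $N$ into at least two parts gives:

| $N$ | Largest $\Phi$ | Attained at | $D'/(N-1)$ |
|---|---|---|---|
| 5 | 5/3 | $4+1$ | 7/4 |
| 6 | 11/4 | $4+2$ | 14/5 |
| 7 | 19/5 | $6+1$ | 29/6 |

For $N\ge8$, put $\phi(g)=(\frac23B(g)-1)/(g-2)$. If several factors remain, merge until there are two, and apply Eq. (7). If one remains, it has size $g-1\le N-1$, and $B(g-1)\le\frac23B(g)$. In either case $\Phi\le\phi(g)$ for some $3\le g\le N$.

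The function $\phi$ is increasing, because $\phi(3)<\phi(4)$ and $B(g+1)\ge\frac32B(g)$. Finally, for $N\ge8$ we have $\frac23\cdot\frac{N-1}{N-2}\le\frac N{N+2}$. This gives $\phi(N)<D'/(N-1)$. ∎

### A.5 Two Lemmas for the Lower Bounds

The first lemma turns the counting bounds into probability bounds. Linear forms are counted with multiplicity.

**Lemma 4.** *Let $\mathcal L$ be a finite list of nonzero linear forms of rank $r$, and let $\rho>0$. Suppose every $j$-dimensional subspace spanned by forms of $\mathcal L$ contains at most $j/\rho$ of them, and strictly fewer if $1\le j<r$. Then, inside any fixed bounded set,*

$$
\operatorname{vol}\Big\{\prod_{\ell\in\mathcal L}|\ell|\le\varepsilon\Big\}\le C\varepsilon^\rho .
$$

*If strictness also holds for $j=r$, then $\prod_{\ell\in\mathcal L}|\ell|^{-\rho}$ is locally integrable.*

*Proof.* Rescale so that all $|\ell|\le1$. At each point, sort the forms by absolute value and greedily choose a basis. Let $u_1\le\dots\le u_r$ be the absolute values of the basis forms. Let $h_j$ count the forms in the span of the first $j$, with $h_0=0$. Then $\prod|\ell|\ge\prod_ju_j^{h_j-h_{j-1}}$.

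There are finitely many ordered bases, so fix one. Substitute $u_j=v_jv_{j+1}\cdots v_r$ with $v\in[0,1]^r$. The volume is at most a constant times

$$
\int\mathbf 1\Big\{\prod_jv_j^{h_j}\le\varepsilon\Big\}\prod_jv_j^{j-1}\,dv\le\varepsilon^\rho\prod_{j<r}\int_0^1v_j^{j-1-\rho h_j}\,dv_j .
$$

Here we integrated $v_r$ first and used $r/h_r\ge\rho$. The remaining integrals are finite. For the last assertion, apply the bound with a slightly larger $\rho$. ∎

The second lemma is needed only for $M\ge3$. Define the *density* of a list of forms as $\max_{W\ne0}|\mathcal L\cap W|/\dim W$. Density is subadditive when lists are joined.

A *splitting tree* of a set partition repeatedly splits a union $G$ of parts into two smaller unions $A$ and $G\setminus A$, until only single parts remain. Given a positive vector $\lambda^*$, each split contributes those forms $\lambda(A)-\lambda(A')$, with $A'\subseteq G$ and $A'\ne A$, that vanish at $\lambda^*$. The density of the tree is the density of all these forms together.

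**Lemma 5.** *There is an absolute constant $N_0$ such that, for $N\ge N_0$ and any positive $\lambda^*$, every partition of $[N]$ into at least three nonempty parts has a splitting tree of density less than $D'/(N-1)$.*

*Proof.* All asymptotics in this proof are as $g\to\infty$, uniformly in the weights. Put $f(g)=(B(g)-1)/(g-1)\sim\sqrt{2/\pi}\,2^gg^{-3/2}$.

By Lemma 3, one split of a $g$-element set has density at most $f(g)$ when $g\ge4$. Suppose the split contributes at most $(b+o(1))B(g)$ forms. Then its density is at most $(b+o(1))f(g)$. Indeed, use the bound $2^j$ for $j\le g-3\log_2g$, and the total count for larger $j$.

Let $F(g)$ be the best tree density for the worst weights and partition of a $g$-element set. A tree has fewer than $g$ splits, and its sets of size above $g/2$ form a chain. Hence $\Gamma=\limsup F(g)/f(g)$ is finite.

*An off-center bound.* Let the total weight be $\Lambda$. We claim that if $|s-\Lambda/2|\ge\Lambda/100$, then at most $(\frac12+o(1))B(g)$ subsets have weight $s$.

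By symmetry assume $s>\Lambda/2$. Call an item heavy if its weight exceeds $\Lambda/\sqrt g$, and light otherwise. There are $h\le\sqrt g$ heavy items. The squared light weights sum to at most $\Lambda^2/\sqrt g$. By Hoeffding's inequality, only $o(B(g))$ subsets have a light part whose weight exceeds half the total light weight by $\Lambda/100$ or more.

Every other subset of weight $s$ contains strictly more than half the heavy weight. This allows at most $2^{h-1}$ heavy parts. For each of them, the possible light parts form an antichain. The count is thus at most $2^{h-1}B(g-h)=(\frac12+o(1))B(g)$.

*Choosing the first split.* Merge the parts into three nonempty groups. There are two cases.

1. Some group with at least two items has weight at distance at least $\Lambda/100$ from $\Lambda/2$. Split it off and continue optimally. Both sides have at most $g-2$ items, and the smaller side contributes $o(f(g))$. The density is at most $(\frac12+\frac\Gamma4+o(1))f(g)$.

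2. Otherwise the lightest group, which has weight at most $\Lambda/3$, is a singleton $\{i\}$. Another group has at least two items, and hence weight at least $0.49\Lambda$. Thus $\lambda_i^*\le0.255\Lambda\le0.35(\Lambda-\lambda_i^*)$. Split off $\{i\}$. All other sets of the same weight avoid $i$, so the off-center bound on the remaining items leaves at most $(\frac14+o(1))B(g)$ of them. The density is at most $(\frac14+\frac\Gamma2+o(1))f(g)$.

Partitions with at most two parts have density at most $f(g)$. Therefore

$$
\Gamma\le\max\{1,\tfrac12+\tfrac\Gamma4,\tfrac14+\tfrac\Gamma2\},
$$

which forces $\Gamma\le1$. Both cases now give density at most $(\frac34+o(1))f(N)$, whereas $D'/(N-1)=(1-o(1))f(N)$. ∎

### A.6 Proof of the Lower Bounds in Theorems 1 and 2

We take two parameters at distance of order $\delta$. We then adjust the thresholds so that the two feedback laws agree exactly for most $x$, and bound the divergence caused by the remaining $x$.

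Fix $\theta_0$ in the interior of $\Theta$.

- For ranking, obtain $\theta_1$ by rotating $\theta_0$ through the angle $\delta$, and put $\rho=(N-1)/D_m$.
- For scores, let $\theta_1=(1+\delta)\theta_0$, and put $\rho=(N-1)/D'$.

Write $\lambda^0$ and $\lambda$ for the weights under $\theta_0$ and $\theta_1$. The vector $\lambda$ has a bounded density on the cube $[e^{-R},e^R]^N$.

We will construct threshold laws for which one observation has

$$
\chi^2\le C\delta^{2+\rho}.\tag{8}
$$

Take $\delta=cn^{-1/(2+\rho)}$ with $c$ small. The two $n$-sample laws then have total variation distance at most $1/2$. Le Cam's two-point inequality gives a risk of at least $c'\delta$, which is the claimed rate in each case.

**Reduction to interpolation.** For Theorem 1, let $\mathcal P$ consist of all ordered partitions in Lemma 1. For Theorem 2, keep those with $|P_2|\le m$, together with $(\emptyset,[N])$. In the latter case Eq. (1) gives $\mathbb P(S_1\subseteq P_2\mid x)$, and these probabilities determine the observed law by inclusion-exclusion.

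Write $s_P=(\lambda(P_1),\dots,\lambda(P_{M-1}))$, and define $s_P^0$ from $\lambda^0$ in the same way.

Under $\theta_0$, let $t$ have the uniform density $\pi_0$ on a small closed box of admissible, strictly increasing vectors. Every observable outcome then has conditional probability at least $c$. Let $L$ be the Laplace transform of $\pi_0$.

Fix a nonzero smooth function $\varphi\ge0$ supported inside the box, with Laplace transform $\hat\varphi>0$. Under $\theta_1$, use the density $\pi_0+p(\partial)\varphi$, where $p=p_x$ is a polynomial of bounded degree. By integration by parts, its Laplace transform is $L+p\hat\varphi$. It is a probability density provided $p(0)=0$ and the coefficient norm satisfies $\|p\|\le c_1$, for a constant $c_1>0$.

Set

$$
b_P=\frac{L(s_P^0)-L(s_P)}{\hat\varphi(s_P)}=O(\delta).
$$

By Lemma 1, the divergence conditional on $x$ satisfies

$$
\chi^2(x)\le C\max_{P\in\mathcal P}|p(s_P)-b_P|^2.\tag{9}
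$$

The partition with $P_M=[N]$ has $s_P=0$ and $b_P=0$. Exact interpolation therefore ensures $p(0)=0$.

**Interpolating polynomials.** Fix a point $\lambda^*$ of the cube. For almost every $\lambda$ near it, we construct polynomials $p_P$ with $p_P(s_{P'})=\mathbf 1\{P=P'\}$. For $M=2$, use the Lagrange polynomials of the nodes $s_P$.

For $M\ge3$, put $s_M=\lambda([N])-\sum_{l<M}s_l$. Choose a splitting tree of the nonempty parts of $P$, using Lemma 5 if there are at least three. Let $p_P$ be the product of the following factors.

- For each empty part $P_l$, take $\prod_{A'\ne\emptyset}\big(1-s_l/\lambda(A')\big)$.
- For each split of $G$ with $A=\bigcup_{l\in I}P_l$, take

$$
\prod_{A'\subseteq G,\ A'\ne A}\frac{\sum_{l\in I}s_l-\lambda(A')}{\lambda(A)-\lambda(A')}.
$$

Clearly $p_P(s_P)=1$. Suppose $p_P(s_{P'})\ne0$. The first factors force $P'$ to be empty wherever $P$ is. Descending the tree, the other factors force $P'$ to agree with each split. Hence $P'=P$.

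Let $\Pi_P(\lambda)$ be the product of the absolute values of those denominators that vanish at $\lambda^*$. The other denominators are bounded away from zero near $\lambda^*$. So $\|p_P\|\le C/\Pi_P$ on a neighborhood of $\lambda^*$.

Cover the cube by finitely many such neighborhoods, and make them disjoint. This gives a measurable construction. It remains to bound the contribution of each neighborhood to $\chi^2$.

**Ranking.** Take $p=\sum_Pb_Pp_P$ if $\min_P\Pi_P\ge C_1\delta$, where $C_1$ is large enough that $\|p\|\le c_1$. Otherwise take $p=0$. By Eq. (9),

$$
\chi^2(x)\le C\delta^2\sum_P\mathbf 1\{\Pi_P<C_1\delta\}.
$$

The forms in $\Pi_P$ satisfy the hypothesis of Lemma 4. For two nonempty parts this is Lemma 3(a), and for more parts it follows from Lemma 5. For one nonempty part there are no forms. Each event in the sum therefore has probability $O(\delta^\rho)$. This proves Eq. (8), and completes Theorem 1(a) and Theorem 2.

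**Scores.** Here we need to show that nearly equal weights reveal little about a change of scale. Let $w=(\lambda_i-\lambda_N)_{i<N}$.

Since $\lambda_i^0=\lambda_i^{1/(1+\delta)}$, the quantity $b_P$ is a smooth function of $\lambda$. Its derivatives up to order two are $O(\delta)$. Expand it to first order at the constant vector $(\lambda_N,\dots,\lambda_N)$.

The function $b_P$ is symmetric within each part of $P$ and does not involve the items of $P_M$. Its affine approximation is therefore an affine function of $s_P$. The coefficients are $O(\delta)$, and depend only on $\lambda_N$, $\delta$, and the type $\tau=(|P_1|,\dots,|P_{M-1}|)$.

The points $\lambda_N\tau$ form a bounded and uniformly separated grid. Interpolate the values and gradients of these affine functions at the corresponding grid points. This gives a polynomial $p_0$ of bounded degree with

$$
\|p_0\|\le C\delta,\qquad p_0(0)=0,\qquad |b_P-p_0(s_P)|\le C\delta|w|^2 .
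$$

If $\min_P\Pi_P\ge C_1\delta|w|^2$, take $p=p_0+\sum_P(b_P-p_0(s_P))p_P$. Otherwise take $p=p_0$. Both choices are admissible for large $C_1$ and small $\delta$. By Eq. (9),

$$
\chi^2(x)\le C\delta^2|w|^4\sum_P\mathbf 1\{\Pi_P<C_1\delta|w|^2\}.\tag{10}
$$

Recall that $|w|$ is bounded. Lemmas 3(b), 4, and 5 bound the mean of each term by $C\delta^{2+\rho}$, except when $\lambda^*$ is constant and $P$ has exactly two nonempty parts.

In that case, $\Pi_P$ is a product of at most $D$ absolute values of linear forms in $w$. The mean of its term in Eq. (10) is at most

$$
C\delta^{2+\rho}\int_{|w|\le C}|w|^{4+2\rho}\,\Pi_P(w)^{-\rho}\,dw .
$$

At any $w\ne0$, the vanishing forms have rank at most $N-2$. The strict inequality in Lemma 3(b), together with Lemma 4, shows that $\Pi_P^{-\rho}$ is integrable on the shell $\frac12\le|w|\le1$. By homogeneity, the whole integral is at most

$$
C\sum_{j\ge0}2^{-j\,(N+3-\rho(D-2))}.
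$$

This series converges, because

$$
(N+3)D'\ge NB(N)-N-3>(N-1)(B(N)-3)=(N-1)(D-2).
$$

This proves Eq. (8), and completes Theorem 1(b). ∎
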